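# A SHORT PROOF OF BIRGÉ'S MINIMAX BOUNDS FOR BOUNDED UNIMODAL DENSITIES ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

> A unimodal density with unknown mode, bounded by $H$ and carried by a known interval of length $L$, is to be estimated in $\mathbb L^1$ from $n$ i.i.d. observations. Put $S=\log(HL+1)$. We prove that the minimax risk lies between $0.267(S/n)^{1/3}$ and $3.9(S/n)^{1/3}$ whenever $S\ge5/4$ and $n\ge220S$. Birgé (1987a) obtained this under the same conditions with constants $1/4$ and $11$. Our upper bound comes from a single histogram, cut at a regular grid and at a few of the observations. Both bounds are proved from scratch, using nothing deeper than the inequalities of Jensen and Cauchy–Schwarz.

*Key words and phrases.* Unimodal densities, nonasymptotic minimax risk, histograms, level sets.

## 1. Introduction

Fix an interval $I$ of length $L$ and a number $H\ge1/L$. Let $\Theta_2$ be the set of densities which vanish outside $I$, are bounded by $H$, and are nondecreasing to the left of some point and nonincreasing to its right. Let $\Theta_1\subset\Theta_2$ consist of those which are nonincreasing on $I$. No smoothness is required. For $j=1,2$, the minimax risk based on i.i.d. observations $X_1,\dots,X_n$ is

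$$R_n^{(j)}=\inf_{\hat f}\sup_{f\in\Theta_j}\mathbb E_f\|\hat f-f\|,\qquad \|g\|=\int|g(x)|\,dx .$$

With $S=\log(HL+1)$, the main result of Birgé (1987a), stated in his (1.3) and made precise in his Remark 3, is that $R_n^{(2)}$ lies between $\frac14(S/n)^{1/3}$ and $11(S/n)^{1/3}$ when $S\ge5/4$ and $n\ge220S$. We shall give a short proof that

$$0.267\,(S/n)^{1/3}\le R_n^{(2)}\le3.9\,(S/n)^{1/3}\qquad\text{if } S\ge5/4\text{ and }n\ge220S.\tag{1.1}$$

We also recover the separate minimax bounds of his Theorems 1 and 2, each on its whole range of validity. The object is the simplicity of the argument, and we do not claim that the constants are the best available.

The original upper bound constructs and counts a net for $\Theta_2$, and then appeals to robust tests and the general theory of Birgé (1983). When the mode is known, a histogram with geometrically growing bins is enough [Birgé (1987b)]. For an unknown mode, later proofs have mainly followed two routes. The first reduces the problem to monotone estimation. Birgé (1997) selects a mode from the data and relies on the risk bounds for the Grenander estimator in Birgé (1989), while Daskalakis, Diakonikolas and Servedio (2011) use a testing subroutine. The second route approximates $f$ by a step function and then competes with all step functions having the same number of pieces, which calls for a Vapnik–Chervonenkis inequality. See Devroye and Lugosi (2001), Chan, Diakonikolas, Servedio and Sun (2014), and Baraud, Halconruy and Maillard (2022).

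Our proof needs no mode selection, no selection among candidate densities and no uniform deviation inequality. We cut $I$ at $k$ regularly spaced points and at $k$ observations, and form the histogram of the other observations. The bias is computed one level set at a time. If $L=1$, the set $\{f>t\}$ is an interval on which the cuts occur at a rate of at least about $k(1+t)$. Each of its two ends therefore costs a quantity of order $1/(k(1+t))$, and $S$ appears as $\int_0^H dt/(1+t)$.

Partitions drawn from the sample are an old idea [Gessaman (1970)]. Chan, Diakonikolas, Servedio and Sun (2012) used them for discrete unimodal distributions, with a bound corresponding to the rate $n^{-1/4}$. Compromises between equal widths and equal counts appear in Denby and Mallows (2009) and, through mixing with the uniform law, in Canonne, Diakonikolas, Kane and Liu (2022). What we add is the bias bound of Proposition 3, which we have not seen elsewhere.

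For the lower bound we keep Birgé's plan: the method of Assouad (1983) is applied to geometrically growing blocks, on each of which the density is either flat or has one step. Two changes remove the delicate calculations. First, we place the step so that it exchanges the masses of the two parts of the block. This gives the symmetric perturbation familiar from discrete problems [see Paninski (2008), and Daskalakis, Diakonikolas, Servedio, Valiant and Valiant (2011) for the transfer of discrete lower bounds to monotone laws]. Jensen's inequality, used in the spirit of Bretagnolle and Huber (1979), then replaces the expansions of Hellinger distances. Second, we allow the last block a smaller mass, so that there is no rounding error to control.

Section 2 treats lower bounds and Section 3 upper bounds. Section 4 deduces (1.1), and the Appendix proves the three propositions. An affine change of variable preserves both the loss and $HL$, so we assume throughout that

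$$L=1,\qquad H=e^S-1 .$$

## 2. Lower bounds

Take $I=[0,1]$ if $j=1$ and $I=[-\frac12,\frac12]$ if $j=2$. We shall build a staircase descending from height $H$, whose logarithm has room to drop by $4a$ on each block.

Given $a>0$, define for integers $0\le i<S/(4a)$

$$T_i=[4ai,4a(i+1))\cap[0,S),\qquad w_i=\frac{|T_i|}{jS},\qquad h_i=He^{-(4i+2)a},$$

where $|\cdot|$ denotes length. Starting from the origin and moving right, lay down adjacent intervals $B_0,B_1,\dots$ of lengths $w_i/h_i$. Split each into a left and a right part, with lengths in the ratio $e^{-a}:e^{a}$. For the *block* $B=B_i$, write $w_B=w_i$ and $h_B=h_i$, and let $\sigma_B$ equal $1$ on the left part, $-1$ on the right part and $0$ outside $B$. If $j=2$, add the mirror images as further blocks, with the same $w_B$ and $h_B$ and with $\sigma_B$ reflected. In both cases

$$\sum_Bw_B=1,\qquad w_B\le\frac{4a}{jS}.\tag{2.1}$$

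For each family $\theta=(\theta_B)$ of zeros and ones, put

$$f_\theta=h_B\exp(2a\theta_B\sigma_B)\quad\text{on each block }B,$$

and $f_\theta=0$ elsewhere. When $\theta_B=0$, the parts $\{\sigma_B=1\}$ and $\{\sigma_B=-1\}$ have masses

$$\frac{w_Be^{-a}}{2\cosh a}\qquad\text{and}\qquad\frac{w_Be^{a}}{2\cosh a}.$$

When $\theta_B=1$, these two masses are exchanged. Thus $f_\theta$ is always a density and, if $\theta$ and $\theta'$ differ at $B$,

$$\int_B|f_\theta-f_{\theta'}|=2w_B\tanh a.\tag{2.2}$$

**PROPOSITION 1.** *If $S\ge e^{2a}$, every $f_\theta$ belongs to $\Theta_j$.*

**PROPOSITION 2.** *If $\theta$ and $\theta'$ differ only at $B$, and $z=a\sqrt{nw_B}$, then*

$$\int_{\mathbb R^n}\min\big(f_\theta^{\otimes n},f_{\theta'}^{\otimes n}\big)\ge e^{-z-z^2/2}.$$

Assouad's averaging argument now gives the lower bound.

**THEOREM 1.** *Let $j\in\{1,2\}$ and $a=(jS/(20n))^{1/3}$. If $S\ge e^{2a}$, then*

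$$R_n^{(j)}\ge0.213\,(jS/n)^{1/3}-0.01\,jS/n.\tag{2.3}$$

**PROOF.** By (2.1), $z^2\le4a^3n/(jS)=1/5$ for every block. The integral in Proposition 2 is therefore at least $\exp(-1/\sqrt5-1/10)$, which exceeds $c=0.5785$.

Let $\hat f$ be any estimator and put $\ell_B(\theta)=\int_B|\hat f-f_\theta|$. If $\theta$ and $\theta'$ differ only at $B$, then (2.2) gives $\ell_B(\theta)+\ell_B(\theta')\ge2w_B\tanh a$ for every sample. Integrating against $\min(f_\theta^{\otimes n},f_{\theta'}^{\otimes n})$, we obtain

$$\mathbb E_{f_\theta}\ell_B(\theta)+\mathbb E_{f_{\theta'}}\ell_B(\theta')\ge2c\,w_B\tanh a.$$

So the average of $\mathbb E_{f_\theta}\ell_B(\theta)$ over all $\theta$ is at least $c\,w_B\tanh a$. Summing over $B$ and using Proposition 1,

$$R_n^{(j)}\ge c\tanh a\ge c\,(a-a^3/3).$$

This implies (2.3), since $c/20^{1/3}>0.213$ and $c/60<0.01$. □

## 3. Upper bounds

Now take $I=[0,1]$. Fix an integer $k$ with $0\le k<n$, put $\delta=1/(k+1)$, and cut $I$ at the points

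$$\delta,2\delta,\dots,k\delta\qquad\text{and}\qquad X_1,\dots,X_k.$$

This leaves at most $2k+1$ open intervals, called *cells*, each of length at most $\delta$. The estimator is the histogram of the remaining observations:

$$\hat f_k=\frac{\#\{l>k:X_l\in C\}}{(n-k)|C|}\quad\text{on each cell }C.$$

Let $\Pi$ be the linear operator which replaces a function by its average on each cell. It depends only on $X_1,\dots,X_k$.

**PROPOSITION 3.** *For every $f\in\Theta_2$, we have $\mathbb E_f\|f-\Pi f\|\le4S/(k+1)$.*

It remains to add the usual bound on the fluctuations of a histogram.

**THEOREM 2.** *For $f\in\Theta_2$ and $0\le k<n$,*

$$\mathbb E_f\|\hat f_k-f\|\le\frac{4S}{k+1}+\sqrt{\frac{2k}{n-k}}.\tag{3.1}$$

*If $n\ge216S$, the choice $k=\lfloor3n^{1/3}S^{2/3}\rfloor$ gives*

$$R_n^{(2)}\le\sup_{f\in\Theta_2}\mathbb E_f\|\hat f_k-f\|\le3.9\,(S/n)^{1/3}.\tag{3.2}$$

**PROOF.** Given $X_1,\dots,X_k$, the count in a cell $C$ is binomial with parameters $n-k$ and $p_C=\int_Cf$. By the Cauchy–Schwarz inequality, the conditional expectation of $\|\hat f_k-\Pi f\|$ is at most

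$$\sum_C\sqrt{\frac{p_C(1-p_C)}{n-k}}\le\sqrt{\frac{\sum_Cp_C\,\sum_C(1-p_C)}{n-k}}\le\sqrt{\frac{2k}{n-k}}.$$

Together with Proposition 3, this proves (3.1).

Now let $x=(S/n)^{1/3}\le1/6$. Our choice of $k$ satisfies $k\le3nx^2<k+1$, and in particular $k\le n/12$. The right side of (3.1) is then at most $\big(4/3+\sqrt{72/11}\,\big)x<3.9x$. □

## 4. Remarks

**REMARK 1.** We can now deduce (1.1). Suppose that $S\ge5/4$ and $n\ge220S$. The upper bound is (3.2). In Theorem 1 with $j=2$ we have $a\le2200^{-1/3}<1/13$, so that $e^{2a}<5/4\le S$. Since $(2S/n)^{2/3}<0.05$, (2.3) yields

$$R_n^{(2)}\ge0.2125\,(2S/n)^{1/3}\ge0.267\,(S/n)^{1/3}.$$

Some restriction on $S$ is necessary: when $HL=1$, only the uniform distribution is left and the minimax risk is zero.

**REMARK 2.** Theorem 1 of Birgé (1987a) gives the lower bound $0.207(jS/n)^{1/3}-0.137jS/n$, which is smaller than (2.3), under the assumption

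$$1+0.6(5jS/n)^{1/3}\le S\le0.55n/j.$$

This assumption implies ours. Indeed, it gives $S\ge1+2.78a$ and $a\le0.302$. The inequality $e^{2a}\le1+2.78a$ holds at $a=0$ and at $a=0.302$, hence in between by convexity.

His Theorem 2 assumes $n\ge216S$, as we do, and bounds the risk of a net estimator by $10.5(S/n)^{1/3}$ plus positive terms. The resulting bound on $R_n^{(2)}$ follows from (3.2).

**REMARK 3.** The estimator $\hat f_k$ is a density, but it need not be unimodal. If an estimator in $\Theta_2$ is wanted, fix $\eta>0$ and a dense sequence in $\Theta_2$. Let $\tilde f$ be the first term whose distance to $\hat f_k$ is within $\eta$ of the infimum. Then $\|\tilde f-f\|\le2\|\hat f_k-f\|+\eta$ for all $f\in\Theta_2$. For $\eta$ small enough, (3.2) therefore holds for $\tilde f$ with $8$ in place of $3.9$.

## 5. Conclusion

For $S\ge5/4$ and $n\ge220S$, the factor $S$ in the minimax risk comes from one integral read in two directions. The identity $\int_0^Se^s\,ds=H$ makes the perturbed staircases fit into $I$, and $\int_0^Hdt/(1+t)=S$ adds up the errors made on the level sets. The histogram needs no information about the mode, but it does use $I$ and, through $k$, the value of $S$. We have not addressed adaptation to these, nor the exact order of the risk as $HL$ tends to $1$.

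## APPENDIX

**PROOF OF PROPOSITION 1.** On $B_i$, the function $f_\theta$ is nonincreasing, with values between $He^{-4a(i+1)}$ and $He^{-4ai}$. The mirror statement holds on the reflected blocks. Hence $f_\theta$ is bounded by $H$ and does not increase as one moves away from the origin. Its support lies in $I$ because

$$\sum_i|B_i|=\frac{e^{2a}}{jSH}\sum_i|T_i|e^{4ai}\le\frac{e^{2a}}{jSH}\int_0^Se^s\,ds=\frac{e^{2a}}{jS}\le\frac1j.\qquad\square$$

**PROOF OF PROPOSITION 2.** Say $\theta_B=0$ and $\theta'_B=1$, and write $\sigma=\sigma_B$ and $g=(f_\theta+f_{\theta'})/2$. Since $f_{\theta'}=e^{2a\sigma}f_\theta$,

$$f_\theta=\frac{e^{-a\sigma}}{\cosh(a\sigma)}\,g,\qquad f_{\theta'}=\frac{e^{a\sigma}}{\cosh(a\sigma)}\,g.$$

As $\cosh y\le e^{y^2/2}$, it follows that

$$\int\min\big(f_\theta^{\otimes n},f_{\theta'}^{\otimes n}\big)\ge\mathbb E_g\exp\bigg(-a\Big|\sum_{l=1}^n\sigma(X_l)\Big|-\frac{a^2}2\sum_{l=1}^n\sigma^2(X_l)\bigg).$$

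Under $g$, each part of $B$ has mass $w_B/2$. Thus $\sigma(X_l)$ has mean $0$ and variance $w_B$, and $\mathbb E_g|\sum_l\sigma(X_l)|\le\sqrt{nw_B}$. The exponent has expectation at least $-z-z^2/2$, and Jensen's inequality finishes the proof. □

**PROOF OF PROPOSITION 3.** We may give $f$ the value $H$ at a mode, so that each level set $J_t=\{f>t\}$, $0<t<H$, is an interval. From $f=\int_0^H\mathbf 1_{J_t}\,dt$ and the linearity of $\Pi$,

$$\mathbb E_f\|f-\Pi f\|\le\int_0^H\mathbb E_f\|\mathbf 1_{J_t}-\Pi\mathbf 1_{J_t}\|\,dt.\tag{A.1}$$

Fix $t$ such that $J_t$ has endpoints $u<v$; for other $t$ the integrand vanishes. A cell $C$ with $|C\cap J_t|=x$ and $|C\setminus J_t|=y$ contributes exactly $2xy/(x+y)$ to $\|\mathbf 1_{J_t}-\Pi\mathbf 1_{J_t}\|$. So only the first and the last of the cells meeting $(u,v)$, which may coincide, can contribute. Since $y\le\delta$, each contributes at most

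$$\varphi(x)=\frac{2x\delta}{x+\delta},$$

which is an increasing concave function of $x$.

Let $D=|C\cap J_t|$ for the first of these cells. Since $f>t$ on $J_t$, we have $D\le|J_t|\le1/t$. If $D>s$, the interval $(u,u+s)$ lies in $J_t$, hence has probability at least $ts$, and it contains none of $X_1,\dots,X_k$. Consequently

$$\mathbb E_fD\le\int_0^{1/t}(1-ts)^k\,ds=\frac\delta t,$$

and by Jensen's inequality

$$\mathbb E_f\,\varphi(D)\le\varphi(\delta/t)=\frac{2\delta}{1+t}.$$

The last cell is treated in the same way, using $(v-s,v)$. Substituting in (A.1),

$$\mathbb E_f\|f-\Pi f\|\le\int_0^H\frac{4\delta}{1+t}\,dt=\frac{4S}{k+1}.\qquad\square$$
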